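\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,natbib,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hq}{\widehat q}
\newcommand{\hc}{\widehat c}
\setlist[enumerate]{label=(\alph*),leftmargin=*}

\title{The Multiscale Ball Test at All Radii and for Arbitrary Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing iid theory for the multiscale ball test of conditional mean independence needs a fixed radius grid, a regular compactly supported predictor density, and more than four outcome moments. We prove that its Rademacher bootstrap is consistent for every predictor law on $\R^d$ and every set of radii, including the continuum, when the outcome has finite variance. With $2+\eta$ moments, a search over an expanding range of radii has exact asymptotic level and detects every fixed alternative. A finite-sample size bound depends on the design through one observable leverage, with no further dependence on dimension, sample size, or the number of radii. The bound yields a sharp threshold. Allowing a vanishing margin on the critical value, size is controlled over all designs if and only if the smaller of $1/N_{\min}$ and $\tau_d/n$ tends to zero, where $N_{\min}$ is the minimum ball size and $\tau_d$ is the strict kissing number of $\R^d$.
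\end{abstract}

\section{Introduction}

A predictor $X\in\R^d$ carries no information about the mean of a scalar outcome $Y$ when
\begin{equation}
H_0:\quad \E[Y\mid X]=\E[Y]\quad\text{almost surely}.
\end{equation}
\citet{rr} test this restriction with their Multiscale Ball Conditional Mean Independence (MBCMI) statistic. They place a ball around each observed predictor, add the size-weighted squared gaps between the ball means and the overall mean, and maximise over 71 radii. Random signs on the residuals supply the critical value.

Their iid theory consists of a limit and consistency result (their Theorem~1) and a calibration result (their Theorem~2). Both require a fixed number of radii and a predictor density bounded above and below on a regular compact set. Calibration also requires bounded conditional moments of order $4+\eta$ and a conditional variance bounded away from zero. Consistency is obtained for alternatives assumed to be visible on the grid. The authors note that growing grids, singular laws, and unbounded predictors are not covered.

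We remove these restrictions in three steps. First, Theorem~\ref{thm:limit} gives the probability limit uniformly over all radii, and omnibus consistency, for any predictor law and any integrable outcome. Second, Theorem~\ref{thm:iid} proves bootstrap consistency for any predictor law and any radius set under finite variance alone. It also gives exact asymptotic level for the original test and for expanding searches. Third, Theorems~\ref{thm:finite} and~\ref{thm:sharp} let the dimension grow and determine exactly when calibration holds for all designs. With a fixed minimum ball size, the transition occurs at a dimension of order $\log n$.

Table~\ref{tab:lit} lists the closest calibration results. Omnibus tests without a scale search are well established \citep{bierens,shao}. The nearest-neighbour test of \citet{cnb} is universally consistent, and \citet{kzw} allow singular regressors in a kernel test, but each works at a single scale. \citet{hs} and \citet{gl} search geometric bandwidth grids on regular designs, with the different aim of optimal separation rates. General approximations for maxima of quadratic statistics are given by \citet{koike}, for normal limits, and by \citet{caihu}, for Gaussian-chaos limits. Their bounds contain powers of the logarithm of the number of statistics, and an all-radius search can involve of order $n^2$ statistics. Our bounds contain no such factor. This is what allows us to reach finite variance and to obtain a necessary and sufficient dimension condition.

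\begin{table}[!htbp]
\centering\small
\caption{Relation to the closest calibration results}
\label{tab:lit}
\begin{tabularx}{\textwidth}{@{}*{4}{>{\raggedright\arraybackslash}X}@{}}
\toprule
Result & Search & Predictors or kernels & Moments\\
\midrule
\citet{rr} & Fixed finite grid & Regular density on a compact set & $4+\eta$, conditional and bounded\\
\citet{cnb} & One neighbour count & Continuous distance distribution & $8+\eta$\\
\citet{caihu} & $p$ kernels, at a cost in powers of $\log(np)$ & Nonrandom canonical kernels & All moments of the kernels\\
Theorem~\ref{thm:iid}(a) & Any radius set & Any law on $\R^d$, any estimated scaling & Two, unconditional\\
Theorem~\ref{thm:finite} & Any radius set & Any design of small leverage, in any dimension & Three\\
\bottomrule
\end{tabularx}
\end{table}

Two new tools remove the logarithms: a maximal inequality over all radii (Lemma~\ref{lem:max}) and an invariance principle based on nested soft maxima (Proposition~\ref{prop:inv}). Several other ingredients are borrowed. Lindeberg replacement with a single soft maximum follows \citet{chatterjee} and \citet{cck}. Leverage plays the part of influence in \citet{moo}, and the nesting resembles the recursion for the cascades of \citet{ruelle}. Distribution-free bounds for ball averages go back to \citet{dw}, and their sharp form in terms of kissing numbers is due to \citet{aldaz1,aldaz2}. The use of two resamples to study a conditional law comes from \citet{hoeffding}; see also \citet{bk}. A small margin on a critical value is a device of \citet{as}.

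Section~\ref{sec:method} sets out the statistic, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Multiscale Ball Test}
\label{sec:method}

\subsection{Population Criterion}

Let $P$ be the law of $X$, let $\mu=\E[Y]$, and put $\nu(B)=\E[(Y-\mu)\1\{X\in B\}]$. For an invertible scaling matrix $A$ and a radius $e\ge0$, write $B_{A,e}(x)=\{x':\|A(x'-x)\|\le e\}$. The population criterion is
\[
Q(A,e)=\int\frac{\nu\{B_{A,e}(x)\}^2}{P\{B_{A,e}(x)\}}\,dP(x).
\]
Terms with a zero denominator are omitted throughout. Under $H_0$ the criterion vanishes.

\subsection{Sample Statistic}

Let $Z_i=A_nX_i$, where the matrix $A_n$ may depend on $\cX=(X_1,\dots,X_n)$. This covers z-scoring, robust scaling, and whitening. Put $B_i(e)=\{j:\|Z_j-Z_i\|\le e\}$ and $N_i(e)=|B_i(e)|$. Centre $i$ is \emph{valid} at radius $e$ if $N_i(e)\ge N_{\min}$, where $1\le N_{\min}\le n$. With $\bar Y_i(e)$ the outcome mean in $B_i(e)$, the statistic of \citet{rr} is
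\[
T_n(A_n,e)=\sum_{i\text{ valid}}N_i(e)\{\bar Y_i(e)-\bar Y\}^2 .
\]
Define $a_i(e)\in\R^n$ by $a_i(e)=0$ for invalid centres and otherwise by
\[
a_{ij}(e)=N_i(e)^{-1/2}\big[\1\{j\in B_i(e)\}-N_i(e)/n\big].
\]
For $y\in\R^n$ and a radius set $\cE\subset[0,\infty)$, let
\[
V_e(y)=\frac1n\sum_{i=1}^n\langle a_i(e),y\rangle^2,
\qquad
V(y)=\max_{e\in\cE}V_e(y),
\]
with an empty maximum equal to zero. Then $T_n(A_n,e)=nV_e(Y)$, and $V(\cdot)^{1/2}$ is a seminorm that vanishes on constant vectors.

The observed statistic is $V_n=V(Y)$. Its bootstrap version is $V_n^*=V(\xi\circ\widehat u)$, where $\widehat u_j=Y_j-\bar Y$, the $\xi_j$ are independent Rademacher signs, and $\circ$ is the entrywise product. For $\alpha\in(0,1)$, the critical value is $\hc=\inf\{x:\Pp^*(V_n^*\le x)\ge1-\alpha\}$. The original rule rejects when $V_n>\hc$. The rule with \emph{margin} $\eps$ rejects when $V_n>\hc+\eps$.

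\subsection{Choice of Radius}

The set $\cE$ may depend measurably on $\cX$ in any way. A radius is \emph{screened in} if at least 20\% of centres are valid. The original grid consists of the screened-in pairwise-distance quantiles $\widehat e_q$, $q=.05,.06,\dots,.75$.

Write $\hq(e)=n^{-2}\sum_iN_i(e)$ for the fraction of pairs within distance $e$. We call $\cE$ \emph{$q$-balanced} if
\[
q\le\hq(e)\le1-q
\]
holds for at least one of its radii and fails for at most the largest. Radii that produce the same balls count as one. The exception accommodates tied distances at the top of a quantile grid.

The \emph{leverage} of a search is the observable number
\[
\lambda=\max\Big\{\frac1n,\ \max_{e\in\cE}\max_{j\le n}\frac1n\sum_{i=1}^na_{ij}(e)^2\Big\}.
\]
Let $\tau_d$ be the strict kissing number, that is, the largest number of unit vectors in $\R^d$ whose pairwise distances all exceed one. Lemma~\ref{lem:kiss} shows that every design satisfies
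\begin{equation}
\lambda\le\min\{1/N_{\min},\,(\tau_d+1)/n\}.
\label{eq:lev}
\end{equation}

\section{Inference and Theory}
\label{sec:theory}

In Sections~\ref{sec:asym} and~\ref{sec:iid}, observations are iid and $d$ is fixed. The law of $X$ may be unbounded, singular, discrete, or mixed.

\subsection{Asymptotic Framework}
\label{sec:asym}

\begin{theorem}[All-radius limit and omnibus consistency]
\label{thm:limit}
Suppose $\E|Y|<\infty$ and $N_{\min}=o(n)$.
\begin{enumerate}
\item $\sup_{A,e}|n^{-2}T_n(A,e)-Q(A,e)|\to0$ in outer probability, where the supremum is over all invertible $A$ and all $e\ge0$.
\item If $H_0$ fails and $\mathcal K$ is a compact set of invertible matrices, there are $c,e_0>0$ such that $Q(A,e)\ge ce^d$ for all $A\in\mathcal K$ and $0<e\le e_0$.
\item Suppose $H_0$ fails and $A_n$ converges in probability to a fixed invertible matrix. Then $\Pp(V_n>\hc+\eps)\to1$ for every $\eps\ge0$ in each of two cases:
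\begin{enumerate}[label=(\roman*)]
\item $\cE$ contains every screened-in radius with $q_n\le\hq(e)\le1-q_n$, where $q_n\to0$;
\item $X$ has a Lebesgue density that is positive almost everywhere, and $\cE$ contains $\widehat e_q$ with probability tending to one for some fixed $q\in(0,1)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Case (ii) shows that grid visibility is automatic for Gaussian, Student, and Gaussian-mixture predictors. These account for five of the six predictor laws simulated by \citet{rr}.

\subsection{IID Calibration}
\label{sec:iid}

\begin{theorem}[Validity for every predictor law and radius set]
\label{thm:iid}
Suppose $H_0$ holds and $0<\operatorname{Var}(Y)<\infty$. Let $A_n$ and $\cE$ be arbitrary functions of $\cX$.
\begin{enumerate}
\item In bounded-Lipschitz distance,
\[
d_{\rm BL}\{\mathcal L^*(V_n^*),\mathcal L(V_n\mid\cX)\}\xrightarrow{p}0,
\]
and the same holds jointly for any fixed number of radius sets. For every $\eps>0$,
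\[
\limsup_n\Pp(V_n>\hc+\eps)\le\alpha\le\liminf_n\Pp(V_n>\hc-\eps).
\]
\item If $N_{\min}=o(n)$ and $\cE$ is $q$-balanced with probability tending to one for some fixed $q>0$, then $\Pp(V_n>\hc)\to\alpha$.
\item If $\E|Y|^{2+\eta}<\infty$ for some $\eta>0$ and $N_{\min}=O(n^{1/2})$, then (b) remains true with $q=q_n\to0$, provided $\log(1/q_n)=o(\log n)$.
\end{enumerate}
\end{theorem}

The conditional variance may be unbounded and may vanish on part of the support. The scaling matrix need not converge. Because an arbitrary radius set need not produce a limit law, the proof compares both statistics with a Gaussian version built on the observed design.

\begin{corollary}[Two exact omnibus tests]
\label{cor:main}
Let $N_{\min}$ be fixed and let $A_n$ converge in probability to a fixed invertible matrix. In each case below, $\Pp(V_n>\hc)$ tends to $\alpha$ under $H_0$ and to one under every alternative.
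\begin{enumerate}
\item $\cE$ is the original 71-radius grid, $X$ has an almost everywhere positive density, and $0<\operatorname{Var}(Y)<\infty$.
\item $\cE$ consists of all screened-in radii with $1/\log n\le\hq(e)\le1-1/\log n$, neither $X$ nor $Y$ is constant, and $\E|Y|^{2+\eta}<\infty$ for some $\eta>0$.
\end{enumerate}
\end{corollary}

\subsection{Calibration in Growing Dimension}

We now treat the design as fixed and suppose that
\begin{equation}
Y_j=\mu+u_j,\qquad u_1,\dots,u_n\text{ independent},\qquad \E u_j=0,\qquad \E|u_j|^3\le1.
\label{eq:fixed}
\end{equation}
The next result uses no Euclidean structure. It allows $B_i(e)=\{j:\varrho_{ij}\le e\}$ for any numbers $\varrho_{ij}\ge0$ with $\varrho_{ii}=0$. It therefore covers arbitrary metric spaces, as well as $k$-nearest-neighbour local means maximised over $k$.

\begin{theorem}[Finite-sample calibration from leverage alone]
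\label{thm:finite}
There is an absolute constant $C$ such that, under \eqref{eq:fixed}, for every design, every radius set, and every $\eps\in(0,1]$,
\[
\Pp(V_n>\hc+\eps)\le\alpha+C(\lambda^{1/7}/\eps)^{1/3},
\qquad
\Pp(V_n>\hc-\eps)\ge\alpha-C(\lambda^{1/7}/\eps)^{1/3}.
\]
In particular, the margin $\lambda^{1/28}$ gives size at most $\alpha+C\lambda^{1/28}$.
\end{theorem}

Combined with \eqref{eq:lev}, this gives a sufficient condition for validity that turns out to be necessary. Let $d$ and $N_{\min}$ depend on $n$, and let $\cE$ be the set of all screened-in radii. Write $S_n(\eps)$ for the supremum of $\Pp(V_n>\hc+\eps)$ over all $Z_1,\dots,Z_n\in\R^d$ and all errors satisfying \eqref{eq:fixed}.

\begin{theorem}[Sharp dimension threshold]
\label{thm:sharp}
If
\begin{equation}
\min\{1/N_{\min},\,\tau_d/n\}\to0,
\label{eq:threshold}
\end{equation}
then $\limsup_nS_n(\eps_n)\le\alpha$ for some $\eps_n\to0$. If \eqref{eq:threshold} fails, then $\limsup_nS_n(\eps_n)=1$ for every nonnegative sequence $\eps_n\to0$, including $\eps_n=0$.
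\end{theorem}

For large $d$ we have $2^{0.207d}\le\tau_d\le2^{0.402d}$. The upper bound follows from \citet{kl}. The lower bound is the classical observation that the closed $60^\circ$ caps around a maximal configuration cover the sphere. With $N_{\min}$ fixed, condition \eqref{eq:threshold} therefore holds when $d\le2.4\log_2n$ and fails when $d\ge4.9\log_2n$. Letting $N_{\min}$ diverge, however slowly, restores it in every dimension. Failure is caused by a few observations that belong to many small balls, an extreme form of the hubs studied by \citet{hubs}.

\subsection{Scope and Limitations}

The margin cannot be removed for completely arbitrary searches. Take $N_{\min}=1$, $\cE=\{0\}$, distinct predictors, and iid Gaussian outcomes. Then $V_n^*=V_n-(n^{-1}\sum_j\xi_j\widehat u_j)^2$, which is almost surely below $V_n$ unless all signs agree. The original rule then always rejects once $2^{1-n}<\alpha$. Balance excludes this case, but we do not claim that it is the weakest condition that does so.

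The exponents in Theorem~\ref{thm:finite} are not optimised, and its margin is a theoretical device. Theorem~\ref{thm:sharp} concerns worst-case designs; a particular high-dimensional design is covered whenever its leverage is small. All results assume independent observations, so the serial theorem of \citet{rr} is not extended here.

\section{Conclusion}
\label{sec:conclusion}

In fixed dimension, the ball bootstrap needs neither a regular predictor law nor a finite grid, and an expanding search makes the test omnibus. In growing dimension, calibration is controlled by the largest weight that one observation receives across the balls. That weight can be computed before any outcome is seen, and raising the minimum ball size makes it small.

\appendix
\section*{Appendix Guide}

Appendix~\ref{app:geom} proves the geometric bounds and the maximal inequality. Appendix~\ref{app:limit} proves Theorem~\ref{thm:limit}. Appendix~\ref{app:fixed} proves Theorems~\ref{thm:finite} and~\ref{thm:sharp}. Appendix~\ref{app:iid} proves Theorem~\ref{thm:iid} and Corollary~\ref{cor:main}.

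Constants $C_d$ depend only on $d$, and $\iota_j$ is the $j$th unit vector of $\R^n$. We use the following standard facts \citep[Sections 2.2, 2.4, and 2.6]{vw}. Balls, ellipsoids, and intersections of a fixed number of ellipsoids form VC classes. The indicators of a VC class, multiplied by a fixed integrable function, obey the uniform law of large numbers. Under any probability measure, the indicators of balls have $L^2$ covering number at most $(C_d/\delta)^{C_d}$ at radius $\delta\le1$. Dudley's entropy bound then gives, for fixed points $Z_j$ and numbers $v_j$,
\begin{equation}
\E\sup_{B\text{ a ball}}\Big|\sum_{j:Z_j\in B}\xi_jv_j\Big|^4\le C_d\Big(\sum_jv_j^2\Big)^2.
\label{eq:dudley}
\end{equation}

\section{Ball Geometry and a Maximal Inequality}
\label{app:geom}

Let $P$ be any probability measure. A set of diameter at most $e$ in the norm $\|A\cdot\|$ lies inside the ball of radius $e$ around each of its points. Hence, if $K$ is covered by $k$ such sets,
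\begin{equation}
\int_K\frac{dP(x)}{P\{B_{A,e}(x)\}}\le k.
\label{eq:cover}
\end{equation}
A ball of radius $e$ is covered by $C_d$ such sets. By Fubini's theorem, the averaging operator
\begin{equation}
M_{A,e}h(x)=\frac{\int_{B_{A,e}(x)}h\,dP}{P\{B_{A,e}(x)\}}
\qquad\text{satisfies}\qquad
\|M_{A,e}h\|_{L^1(P)}\le C_d\|h\|_{L^1(P)}.
\label{eq:L1}
\end{equation}
The next lemma is the finite form of the sharp bound of \citet{aldaz1,aldaz2}.

\begin{lemma}[Leverage bound]
\label{lem:kiss}
For every design in $\R^d$ and all $j$ and $e$, $\sum_{i:j\in B_i(e)}1/N_i(e)\le\tau_d$. Consequently \eqref{eq:lev} holds.
\end{lemma}

\begin{proof}
Among the indices in the sum, select one with the smallest $N_i(e)$ and delete all indices in its ball. Repeat with those that remain. Each deleted group contributes at most one. The selected points lie within $e$ of $Z_j$ and are more than $e$ apart. If there are at least two, none equals $Z_j$, and any two subtend an angle above $60^\circ$ at $Z_j$. There are therefore at most $\tau_d$ groups. For \eqref{eq:lev}, note that $a_{ij}(e)^2\le1/N_i(e)$ always, and that $a_{ij}(e)^2\le1/n$ when $j\notin B_i(e)$.
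\end{proof}

\begin{lemma}[Maximal inequality over all radii]
\label{lem:max}
For every design in $\R^d$ and independent centred $y_1,\dots,y_n$,
\[
\E\max_{e\ge0}V_e(y)\le\frac{C_d}{n}\sum_{j=1}^n\E y_j^2 .
\]
\end{lemma}

\begin{proof}
Put $S_i(e)=\sum_{j\in B_i(e)}y_j$. Then $\langle a_i(e),y\rangle^2\le2S_i(e)^2/N_i(e)+2n\bar y^2$ and $\E[n\bar y^2]=n^{-1}\sum_j\E y_j^2$. It suffices to show that $U=\max_e\sum_iS_i(e)^2/N_i(e)$ has mean at most $C_d\sum_j\E y_j^2$. Since $U^{1/2}$ is a seminorm in $y$, symmetrisation and conditioning reduce the problem to $y_j=\xi_jv_j$ with fixed $v_j$ and $\sum_jv_j^2=1$.

\emph{Step 1: dyadic cubes.} Finitely many positive radii produce all possible configurations of balls, so only a finite range of integers $k$ is needed below. Let $\mathcal D_k$ be the half-open dyadic cubes of side $2^{-k}$. For a cube $D$, put
\[
U_D=\sup_{B\text{ a ball}}\Big|\sum_{j:Z_j\in B\cap D}y_j\Big|^2,
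\qquad
m(D)=\sum_{j:Z_j\in D}v_j^2 .
\]
Let $2^{-k-1}<e\le2^{-k}$. A ball of radius $e$ meets at most $3^d$ cubes of $\mathcal D_k$, so $S_i(e)^2$ is at most $3^d$ times the sum of $U_D$ over the cubes it meets. The centres whose balls meet a given $D$ lie in $C_d$ sets of diameter at most $e$. By \eqref{eq:cover}, their weights $1/N_i(e)$ sum to at most $C_d$. Thus
\[
U\le C_d\max_k\sum_{D\in\mathcal D_k}U_D .
\]

\emph{Step 2: chains of comparable mass.} Say that $D$ has class $l\ge0$ if $2^{-l-1}<m(D)\le2^{-l}$. Let $\mathcal R_l$ be the maximal cubes of class $l$; they are disjoint. A cube $R\in\mathcal R_l$ cannot contain two disjoint cubes of class $l$. The class-$l$ cubes inside $R$ therefore form a chain, with one cube for each $k$ in an integer interval $J_R$.

Let $\Gamma_R$ be the maximum of $U_D$ along this chain. Order the points in $R$ so that the cubes of the chain are initial segments. L\'evy's maximal inequality, in the supremum norm over balls, and \eqref{eq:dudley} give
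\[
\E\Gamma_R^2\le2\E U_R^2\le C_d\,m(R)^2 .
\]
For each $k$, the chains with $k\in J_R$ correspond one-to-one to the cubes $D\in\mathcal D_k$ of positive mass, and $m(R)\le2m(D)$. Hence
\[
\sum_{D\in\mathcal D_k}U_D\le\sum_l\sum_{R\in\mathcal R_l:\,k\in J_R}\Gamma_R
\le C_d+\sum_l\sum_{R\in\mathcal R_l:\,k\in J_R}(\Gamma_R-\E\Gamma_R).
\]

\emph{Step 3: fluctuations.} For fixed $l$, the variables $\Gamma_R$ are independent. The last inner sum is the sum over $\{\min J_R\le k\}$ minus the sum over $\{\max J_R<k\}$. Each of these is a partial sum in an order that does not depend on $k$. By Doob's inequality, the expected maximum over $k$ of the absolute inner sum is at most
\[
4\Big(\sum_{R\in\mathcal R_l}\E\Gamma_R^2\Big)^{1/2}
\le C_d\Big(2^{-l}\sum_{R\in\mathcal R_l}m(R)\Big)^{1/2}\le C_d2^{-l/2}.
\]
Summing over $l$ gives $\E U\le C_d$.
\end{proof}

\section{All-Radius Asymptotics}
\label{app:limit}

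\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Put $h(x)=\E[Y\mid X=x]-\mu$. Let $P_n$ be the empirical predictor law, and let $\nu_n(B)=n^{-1}\sum_j(Y_j-\bar Y)\1\{X_j\in B\}$.

(a) With $\varphi(r,p)=r^2/p$ and $\varphi(0,0)=0$,
\[
n^{-2}T_n(A,e)=\frac1n\sum_{i\text{ valid}}\varphi\big[\nu_n\{B_{A,e}(X_i)\},P_n\{B_{A,e}(X_i)\}\big].
\]
By \eqref{eq:L1}, $Q(A,e)\le\|h\|_1\|M_{A,e}h\|_1\le C_d(\E|Y|)^2$. The same argument for $P_n$ gives $n^{-2}T_n\le C_d(n^{-1}\sum_j|Y_j|)^2$. The square roots of both criteria are seminorms in the outcome. By truncation we may therefore assume $|Y|\le L$.

The arguments of $\varphi$ now lie in the compact set $\{|r|\le2Lp,\ 0\le p\le1\}$, on which $\varphi$ is Lipschitz. Restoring the invalid centres adds at most $4L^2N_{\min}/n$. The uniform law of large numbers for ellipsoids lets us replace $(\nu_n,P_n)$ by $(\nu,P)$ inside $\varphi$.

It remains to replace the average over centres by an integral. By the Weierstrass theorem it suffices to do so for monomials in place of $\varphi$. Since $x'\in B_{A,e}(x)$ if and only if $x\in B_{A,e}(x')$,
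\[
\nu\{B_{A,e}(x)\}^kP\{B_{A,e}(x)\}^l
=\int\1\Big\{x\in\bigcap_{s\le k+l}B_{A,e}(x_s)\Big\}\,d(\nu^{\otimes k}\otimes P^{\otimes l}).
\]
The integral of this function against $P_n-P$ is bounded in absolute value by $(2L)^k$ times the supremum of $|P_n-P|$ over intersections of $k+l$ ellipsoids. That supremum tends to zero.

(b) For continuous compactly supported $h'$, we have $M_{A,e}h'\to h'$ in $L^1(P)$ as $e\downarrow0$, uniformly over $A\in\mathcal K$. Such functions are dense in $L^1(P)$, so \eqref{eq:L1} extends the convergence to $h$. Choose a bounded set $K$ with $\int_K|h|\,dP=2c_1>0$. For all small $e$ and all $A\in\mathcal K$, the Cauchy--Schwarz inequality and \eqref{eq:cover} give
\[
c_1^2\le\Big(\int_K|M_{A,e}h|\,dP\Big)^2\le Q(A,e)\int_K\frac{dP(x)}{P\{B_{A,e}(x)\}}\le Ce^{-d}Q(A,e).
\]

(c) Markov's inequality and Lemma~\ref{lem:max} give $\hc\le C_d(\alpha n)^{-1}\sum_jY_j^2$. This is $o_p(n)$ because $\max_j|Y_j|=o_p(n)$. By (a), it is enough to show that $\sup_{e\in\cE}Q(A_n,e)$ exceeds a positive constant with probability tending to one. Let $A$ be the limit of $A_n$. With probability tending to one, $A_n$ lies in a compact neighbourhood $\mathcal K$ of $A$ whose members $A'$ satisfy $\frac12\|Ax\|\le\|A'x\|\le2\|Ax\|$ for all $x$. Let $X'$ be an independent copy of $X$.

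In case (i), $X$ is not constant, so we can fix $e\in(0,e_0]$ with $\Pp\{\|A(X-X')\|\le2e\}<1$. Also $\Pp\{\|A(X-X')\|\le e/2\}>0$. By the law of large numbers for V-statistics, $\hq(e)$ lies in a fixed compact subset of $(0,1)$ with probability tending to one. By \eqref{eq:cover} for $P_n$, a fixed bounded set contains $O(N_{\min})$ invalid centres. The fraction of valid centres thus tends to one. Hence $e\in\cE$ with probability tending to one, and (b) applies.

In case (ii) we use the Fourier argument familiar from characteristic kernels \citep{sri}. Let $f$ be the density. If $Q(A',e)=0$ with $e>0$, then $(hf)*\1_{B_{A',e}(0)}=0$ Lebesgue almost everywhere. The Fourier transform of the indicator is analytic and not identically zero, so it is nonzero on a dense set. The transform of $hf$ is continuous and must therefore vanish, which contradicts $h\ne0$. So $Q$ is positive at all positive radii. It is lower semicontinuous there by Fatou's lemma, because ellipsoid boundaries have probability zero. It is therefore bounded below on $\mathcal K\times[e_1,e_2]$ whenever $0<e_1<e_2<\infty$. Since $X$ has no atoms, such an interval contains $\widehat e_q$ with probability tending to one.
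\end{proof}

\section{Fixed-Design Calibration}
\label{app:fixed}

Call a $C^3$ function $f:\R^r\to\R$ \emph{$\eps$-smooth} if its partial derivatives of order $m$ are bounded by $\eps^{-m}$ for $m=0,1,2,3$.

\subsection{An invariance principle without a search penalty}

Fix $r$ radius sets $\cE_1,\dots,\cE_r\subset\cE$. For an $n\times r$ matrix $\mathbf y$ with columns $y^b$, put $\mathbf V(\mathbf y)=\{\max_{e\in\cE_b}V_e(y^b)\}_{b\le r}$.

\begin{proposition}
\label{prop:inv}
Let $\mathbf y$ and $\mathbf y'$ each have independent centred rows. Suppose that corresponding rows have equal covariance matrices and that all entries have third absolute moment at most $2$. For every $\eps$-smooth $f$ with $0<\eps\le1$,
\[
|\E f\{\mathbf V(\mathbf y)\}-\E f\{\mathbf V(\mathbf y')\}|\le C\lambda^{1/7}/\eps,
\]
where $C$ depends only on $r$.
\end{proposition}

\begin{proof}
We may assume that $\lambda\le1/2$ and that the radius sets are nonempty. Put $\lambda_k=\lambda^{2^k}$ and $L_k=\log(1/\lambda_k)$ for $k\ge0$. We repeatedly use the bound $\sum_{l\ge k}L_l^s\lambda_l^t\le C_{s,t}L_k^s\lambda_k^t$ for $s,t>0$.

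\emph{Step 1: split by ball size.} A ball of size $N$ has level $0$ if $N<\lambda_0^{-2}$, and level $k\ge1$ if $\lambda_k^{-1}\le N<\lambda_k^{-2}$. Only finitely many levels $0,\dots,K$ occur. Let $a_i^k(e)$ equal $a_i(e)$ when $B_i(e)$ has level $k$, and zero otherwise. Define $V_e^k$ from these vectors, so that $V_e=\sum_kV_e^k$.

Put $w_{jk}=\max_{e\in\cE}V_e^k(\iota_j)$. Then
\begin{equation}
w_{jk}\le\lambda_k,\qquad\sum_jw_{jk}\le CL_k .
\label{eq:w}
\end{equation}
The first bound follows from the definition of $\lambda$ when $k=0$, and from $a_{ij}^2\le1/N_i$ when $k\ge1$. For the second, let $R_{ij}$ be the position of $j$ when indices are ordered by distance from $i$, with ties broken arbitrarily. If $j\in B_i(e)$, then $N_i(e)\ge R_{ij}$. Hence $\max_ea_{ij}^k(e)^2\le\1\{R_{ij}<\lambda_k^{-2}\}/R_{ij}+1/n$. Now sum over $j$ and average over $i$.

Next put $G_{ik}(y)=\max_e|\langle a_i^k(e),y\rangle|$ and $G_k=(n^{-1}\sum_iG_{ik}^3)^{1/3}$, so that $V_e^k\le G_k^2$. If $y$ has independent centred entries with third absolute moments at most $2$, then
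\begin{equation}
\E G_k(y)^3\le CL_k .
\label{eq:G}
\end{equation}
Indeed, $G_{ik}\le\max_{N<\lambda_k^{-2}}N^{-1/2}|S_N|+n^{1/2}|\bar y|$, where the $S_N$ are partial sums of $y$ in the order $R_{i\cdot}$. By the Doob and Marcinkiewicz--Zygmund inequalities, the maximum over each dyadic block of $N$ has bounded third moment, and so does $n^{1/2}|\bar y|$. There are at most $CL_k$ blocks.

\emph{Step 2: discretise each level.} The map $e\mapsto a_i^k(e)$ is a right-continuous step function. It jumps only when $N_i(e)$ increases from a value below $\lambda_k^{-2}$. There are thus at most $n\lambda_k^{-2}$ jumps over all centres. List them in increasing order, with multiplicity, and cut $[0,\infty)$ at every $(\lfloor n\lambda_k^3\rfloor+1)$th one. This makes at most $\lambda_k^{-5}$ cuts. On each resulting interval $[s,t)$, all but at most $n\lambda_k^3$ of the vectors $a_i^k$ are constant. For $e,e'$ in the same interval, H\"older's inequality gives
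\begin{equation}
|V_e^k(y)-V_{e'}^k(y)|\le\lambda_kG_k(y)^2 .
\label{eq:disc}
\end{equation}
Fix a column $b$. Let $\Pi_k$ be the partition of $\cE_b$ into nonempty cells produced by the cuts of levels $0,\dots,k$. These partitions are nested and $|\Pi_k|\le3\lambda_k^{-5}$. For each $k$ and $I\in\Pi_k$, choose $e_I\in I$.

\emph{Step 3: nest the soft maxima.} Put $\beta_k=\lambda_k^{-1/6}$. Working down from $k=K$, define for $I\in\Pi_k$
\[
F_{k,I}=V_{e_I}^k+\frac1{\beta_{k+1}}\log\sum_{J\in\Pi_{k+1},\,J\subset I}\exp(\beta_{k+1}F_{k+1,J}),
\]
with the second term omitted when $k=K$. Finally let $F^b=\beta_0^{-1}\log\sum_{I\in\Pi_0}\exp(\beta_0F_{0,I})$. Replacing every soft maximum by a maximum changes $F^b$ by at most $\sum_k\beta_k^{-1}\log|\Pi_k|$. By \eqref{eq:disc}, the result is within $\sum_k\lambda_kG_k^2$ of $\max_{e\in\cE_b}V_e$. For $y$ as in \eqref{eq:G}, it follows that
\begin{equation}
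\E\Big|F^b(y)-\max_{e\in\cE_b}V_e(y)\Big|\le C\sum_kL_k\lambda_k^{1/6}\le C\lambda^{1/7}.
\label{eq:soft}
\end{equation}

\emph{Step 4: bound the derivatives.} Fix $j$ and a matrix with columns $y^b$ whose $j$th row is zero. Define
\[
x_k=2\sum_{l\ge k}w_{jl}^{1/2}\Big\{1+\sum_bG_l(y^b)\Big\},
\qquad
z_k=2\sum_{l\ge k}\beta_lx_l^2 .
\]
Insert a row $t\in\R^r$ from the cube $\{t:\max_bt_b^2\,\max_lw_{jl}\le1\}$. Primes denote derivatives in $t_b$ at $y^b+t_b\iota_j$. Since $(V_e^l)^{1/2}$ is a seminorm, its value there is at most $G_l(y^b)+1$. Therefore
\[
|(V_e^l)'|\le2w_{jl}^{1/2}\{1+G_l(y^b)\},\qquad|(V_e^l)''|\le2w_{jl}\le x_l^2,\qquad(V_e^l)'''=0 .
\]
For $\Phi=\beta^{-1}\log\sum_J\exp(\beta F_J)$, let $[\,\cdot\,]$ denote the average with weights proportional to $\exp(\beta F_J)$, and put $D_J=F_J'-[F']$. Direct differentiation gives
\[
\Phi'=[F'],\qquad\Phi''=[F'']+\beta[D^2],\qquad\Phi'''=[F''']+3\beta[DF'']+\beta^2[D^3].
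\]
By downward induction on $k$, each $F_{k,I}$, and each soft maximum of these with parameter $\beta_k$, has first three derivatives bounded in absolute value by
\[
x_k,\qquad z_k,\qquad 8\sum_{l\ge k}(\beta_lx_lz_l+\beta_l^2x_l^3).
\]
Let $\psi(t)=f\{F^1(y^1+t_1\iota_j),\dots,F^r(y^r+t_r\iota_j)\}$. On the cube, its partial derivatives of orders one, two, and three are bounded by constant multiples of $x_0/\eps$, of $x_0^2/\eps^2+z_0/\eps$, and of
\[
\Lambda_j=\frac{x_0^3}{\eps^3}+\frac{x_0z_0}{\eps^2}+\frac1\eps\sum_k(\beta_kx_kz_k+\beta_k^2x_k^3).
\]
On the cube, $\psi(t)$ thus differs from its second-order Taylor polynomial at zero by at most $C\Lambda_j\|t\|^3$. Off the cube, $\|t\|x_0/\eps\ge1$. Since $|\psi|\le1$, both $\psi(t)$ and each term of that polynomial are then bounded by $C\Lambda_j\|t\|^3$. The remainder bound therefore holds for all $t\in\R^r$.

\emph{Step 5: replace the rows.} Take $\mathbf y$ and $\mathbf y'$ independent and exchange their rows one at a time. At stage $j$, apply Step~4 to the hybrid matrix with row $j$ set to zero. That matrix is independent of both $j$th rows, and its columns satisfy \eqref{eq:G}. The Taylor polynomials have equal expectations, so the total error is at most $C\sum_j\E\Lambda_j$.

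Regard $x_k$ and $z_k$ as random functions of $j$, with norms $\|\cdot\|_p=(\sum_j\E|\cdot|^p)^{1/p}$. Minkowski's inequality, \eqref{eq:w}, and \eqref{eq:G} give
\[
\|x_k\|_3\le C\sum_{l\ge k}\Big(L_l\sum_jw_{jl}^{3/2}\Big)^{1/3}\le CL_k^{2/3}\lambda_k^{1/6},
\qquad
\|z_k\|_{3/2}\le2\sum_{l\ge k}\beta_l\|x_l\|_3^2\le CL_k^{4/3}\lambda_k^{1/6}.
\]
With $\theta=\lambda^{1/7}/\eps$, H\"older's inequality yields
\[
\sum_j\E\Lambda_j\le CL_0^2\Big(\frac{\lambda^{1/2}}{\eps^3}+\frac{\lambda^{1/3}}{\eps^2}+\frac{\lambda^{1/6}}{\eps}\Big)\le C(\theta^3+\theta^2+\theta).
\]
By \eqref{eq:soft}, passing from the $F^b$ to $\mathbf V$ costs at most $C\theta$. This proves the claim when $\theta\le1$. When $\theta>1$, it follows from $|f|\le1$.
\end{proof}

\subsection{From joint approximation to size}

Let $\sigma_j^2=\E u_j^2$, let $\zeta$ be standard normal in $\R^n$, and put
\[
W=V(\sigma\circ\zeta),\qquad\omega(t)=\sup_x\Pp(x\le W\le x+t).
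\]
Let $W^0,W^1,W^2$ be independent copies of $W$. Let $V_n^{*1},V_n^{*2}$ be bootstrap statistics computed from the same data with independent signs.

\begin{lemma}
\label{lem:size}
Suppose $|\E f(V_n,V_n^{*1},V_n^{*2})-\E f(W^0,W^1,W^2)|\le\theta$ for all $\eps$-smooth $f$, where $\theta>0$. Then, for an absolute constant $C$,
\begin{gather*}
\Pp(V_n>\hc+3\eps)\le\alpha+C\theta^{1/3},\qquad\Pp(V_n>\hc-3\eps)\ge\alpha-C\theta^{1/3},\\
|\Pp(V_n>\hc)-\alpha|\le C\theta^{1/3}+\omega(3\eps).
\end{gather*}
\end{lemma}

\begin{proof}
Assume $\theta\le1$ and put $\delta=\theta^{1/3}$. Choose $f_x$ with $\1_{(-\infty,x]}\le f_x\le\1_{(-\infty,x+\eps]}$ such that $f_x/C$ is $\eps$-smooth. The hypothesis gives
\begin{equation}
\Pp(W>x+\eps)-C\theta\le\Pp(V_n>x)\le\Pp(W>x-\eps)+C\theta .
\label{eq:tails}
\end{equation}
Applied to $f_x(V_n^{*1})$ and to $f_x(V_n^{*1})f_x(V_n^{*2})$, it also gives
\begin{equation}
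\E\{\E^*f_x(V_n^*)-\E f_x(W)\}^2\le C\theta .
\label{eq:two}
\end{equation}
Let $c_\pm$ be the $(1-\alpha\pm\delta)$-quantiles of $W$. If either level is outside $(0,1)$, the bounds that use it are trivial. Apply Chebyshev's inequality to \eqref{eq:two} at $x=c_--2\eps$ and at $x=c_+$. With probability at least $1-C\delta$,
\[
\Pp^*(V_n^*\le c_--2\eps)\le\Pp(W\le c_--\eps)+\delta<1-\alpha,
\qquad
\Pp^*(V_n^*\le c_++\eps)\ge1-\alpha .
\]
On this event $c_--2\eps<\hc\le c_++\eps$. The claims now follow from \eqref{eq:tails}, because $\Pp(W>c_-)\le\alpha+\delta$ and $\Pp(W\ge c_+)\ge\alpha-\delta$.
\end{proof}

We also use the following consequence of the seminorm property:
\begin{equation}
\E|V(y)-V(y')|\le\{\E V(y-y')\}^{1/2}\big[\{\E V(y)\}^{1/2}+\{\E V(y')\}^{1/2}\big].
\label{eq:semi}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We have $V_n=V(u)$. The rows $(u_j,\xi_j^1u_j,\xi_j^2u_j)$ are independent and centred, with covariance $\sigma_j^2I_3$. Proposition~\ref{prop:inv} compares them with Gaussian rows of the same covariance, whose entries have third absolute moments below $2$.

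It remains to replace $\xi\circ u$ by $\xi\circ\widehat u=\xi\circ u-\bar u\xi$. The proof of \eqref{eq:G}, applied to all ball sizes, bounds $\E V(\xi)$ and $\E V(\xi\circ u)$ by $C\log(2n)$. Also $\E V(\bar u\xi)=\E\bar u^2\,\E V(\xi)\le C\log(2n)/n$. By \eqref{eq:semi}, the replacement costs at most $Cn^{-1/2}\log(2n)/\eps$. This is at most $C\lambda^{1/7}/\eps$ because $\lambda\ge1/n$. Apply Lemma~\ref{lem:size} with $\eps/3$ in place of $\eps$.
\end{proof}

\subsection{The dimension threshold}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Sufficiency follows from Theorem~\ref{thm:finite} and \eqref{eq:lev}, with $\eps_n=\min\{1/N_{\min},(\tau_d+1)/n\}^{1/28}$.

If \eqref{eq:threshold} fails, there are an integer $H$ and a constant $c\in(0,1/2)$ such that $N_{\min}\le H$ and $\tau_d\ge cn$ along a subsequence. Enlarge $H$ so that $2^{1-H}<\alpha$. Place $H$ points, the hubs, at the origin. Place $\lceil cn\rceil$ points on the unit sphere at pairwise distances above one. Place all remaining points at one location of norm $3$. For large $n$, every centre is valid at radius one. At that radius, the ball around a sphere point contains only that point and the hubs.

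The hubs belong to the same balls. For $y$ supported on them, we therefore have $V(y)=w_n(\sum_jy_j)^2$, where
\[
w_n\ge\frac{c}{H+1}\Big(1-\frac{H+1}{n}\Big)^2 .
\]
Fix $p\in(0,1)$. Let each hub error equal $p$ with probability $1-p$, and $p-1$ otherwise. Let all other errors vanish. These errors satisfy \eqref{eq:fixed}.

With probability $(1-p)^H$, all hub errors equal $p$. On this event $V_n^{1/2}=w_n^{1/2}pH$ and $\bar u=pH/n$. Since $\|a_i(e)\|\le1$, we have $V(\xi)\le n$, and so
\[
(V_n^*)^{1/2}\le w_n^{1/2}p\Big|\sum_{j\text{ a hub}}\xi_j\Big|+pHn^{-1/2}.
\]
The absolute sum is at most $H-2$ with probability $1-2^{1-H}>1-\alpha$. Thus $V_n^{1/2}-\hc^{1/2}\ge2pw_n^{1/2}-pHn^{-1/2}$, and $V_n-\hc$ is bounded below by a positive constant for large $n$. It follows that $\limsup_nS_n(\eps_n)\ge(1-p)^H$. Let $p\downarrow0$.
\end{proof}

\section{IID Calibration}
\label{app:iid}

\subsection{Anti-concentration}

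\begin{lemma}
\label{lem:anti}
Fix a design in $\R^d$ and $q>0$. Suppose $\cE$ is nonempty, $q\le\hq(e)\le1-q$ for all $e\in\cE$, and $N_{\min}\le qn/12$. If $s^2=n^{-1}\sum_j\sigma_j^2>0$, then $\omega(t)\le C_dq^{-\kappa}t^{1/2}/s$ for all $t>0$, where $\kappa>0$ depends only on $d$.
\end{lemma}

\begin{proof}
Fix $e\in\cE$ and put $I_{ij}=\1\{j\in B_i(e)\}$, $p_i=N_i(e)/n$, and
\[
v=\frac1n\sum_ip_i(1-p_i)=\frac1{n^2}\sum_{i,j}(I_{ij}-p_i)^2 .
\]
Since $I_{ij}=I_{ji}$, the triangle inequality gives $n^{-2}\sum_{i,j}(p_i-p_j)^2\le4v$. The empirical variance of the $p_i$ is thus at most $2v$. That variance equals $\hq(e)\{1-\hq(e)\}-v$, so $v\ge q/6$. Put $\delta=q/12$ and call $i$ \emph{central} at $e$ if $\delta\le p_i\le1-\delta$. Other indices have $p_i(1-p_i)\le\delta$, so at least $\delta n$ indices are central. All of them are valid.

For central $i$, define $h_{i,e}\in\R^n$ with entries $(I_{ij}-p_i)\sigma_j/(sn^{1/2})$. Then $\|h_{i,e}\|\ge\delta$, and for every $x\in\R^n$,
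\[
V_e(\sigma\circ x)\ge\frac{s^2}{n}\sum_{i\text{ central}}\langle h_{i,e},x\rangle^2 .
\]
Apply the VC covering bound under the weights $\sigma_j^2/(ns^2)$, and discretise $p_i\in[0,1]$. The set of all $h_{i,e}$, over all $e\in\cE$, then contains a $\delta/2$-net of size $m\le(C_d/\delta)^{C_d}$. If a net point $h$ is within $\delta/2$ of $h_{i,e}$, then $\langle h_{i,e},h/\|h\|\rangle\ge\delta/2$. By the pigeonhole principle, each $e\in\cE$ can be assigned one of $m$ unit vectors $x$ such that
\[
V_e(\sigma\circ x)\ge\gamma:=s^2\delta^3/(4m).
\]

Group the radii by their assigned vector. For one group, write $\zeta=\zeta_0x+\zeta^\perp$ and condition on $\zeta^\perp$. The maximum over the group is $\gamma\zeta_0^2$ plus a convex function of $\zeta_0$. On either side of its minimiser, such a function changes by at least $\gamma\ell^2$ over a distance $\ell$. It therefore lies in a given interval of length $t$ on a set of Lebesgue measure at most $2(t/\gamma)^{1/2}$. Since $\zeta_0$ is standard normal and $W$ equals one of the group maxima, $\omega(t)\le m(t/\gamma)^{1/2}$.
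\end{proof}

\subsection{Proofs of the iid results}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Rescale so that $\operatorname{Var}(Y)=1$, and take $\eps\le1$. Given $\cX$, the errors $u_j=Y_j-\mu$ are independent and centred, with variances $\sigma_j^2$. Put
\[
s_n^2=\frac1n\sum_j\sigma_j^2,\qquad
t_n(L)=\frac1n\sum_j\E[u_j^2\1\{|u_j|>L\}\mid\cX],\qquad t(L)=\E t_n(L).
\]
Then $\E s_n^2=1$, $s_n\to1$ in probability, and $t(L)\to0$ as $L\to\infty$.

\emph{Step 1: joint approximation.} For $L\ge1$, let $u_j'$ be $u_j\1\{|u_j|\le L\}$ minus its conditional mean. Its conditional standard deviation $\sigma_j'$ is at most $\sigma_j$, and
\[
\frac1n\sum_j(\sigma_j-\sigma_j')^2\le\frac1n\sum_j\E[(u_j-u_j')^2\mid\cX]\le t_n(L).
\]
Apply Lemma~\ref{lem:max} and \eqref{eq:semi} given $\cX$. Replacing $u$, $\xi\circ u$, or $\sigma\circ\zeta$ by its primed version changes $V$ by at most $C_ds_nt_n(L)^{1/2}$ in conditional $L^1$ norm. Replacing $\xi\circ\widehat u$ by $\xi\circ u$ changes it by at most $C_ds_n^2n^{-1/2}$.

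Since $|u_j'|\le2L$, Proposition~\ref{prop:inv} applies to the rows $(u_j',\xi_j^1u_j',\xi_j^2u_j')/(2L)$, with $\eps/(2L)^2$ in place of $\eps$. By \eqref{eq:lev}, $\lambda\le C_d/n$. The hypothesis of Lemma~\ref{lem:size} therefore holds, given $\cX$, with
\[
\theta_n=C_d\eps^{-1}\{s_nt_n(L)^{1/2}+s_n^2n^{-1/2}+L^2n^{-1/7}\}.
\]
Taking $L=n^{1/28}$ gives
\begin{equation}
\E\theta_n\le C_d\Delta_n/\eps,\qquad\Delta_n=t(n^{1/28})^{1/2}+n^{-1/14}\to0 .
\label{eq:theta}
\end{equation}
For $k$ radius sets, repeat each of the three columns $k$ times. The same bound holds, with a constant that also depends on $k$.

\emph{Step 2: part (a).} The two size inequalities follow from Lemma~\ref{lem:size}, \eqref{eq:theta}, and Jensen's inequality. Now let $f$ be a fixed smooth compactly supported function of the $k$ maxima. The calculation behind \eqref{eq:two} shows that its bootstrap expectation differs by $o_p(1)$ from its Gaussian expectation given $\cX$. By Step~1, so does its sampling expectation given $\cX$. By Lemma~\ref{lem:max}, the bootstrap and sampling laws have means that are $O_p(1)$, so they are tight in probability. On a compact set, the bounded-Lipschitz unit ball can be approximated uniformly by finitely many such $f$. This proves convergence in $d_{\rm BL}$.

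\emph{Step 3: removing the margin.} Choose $0<\rho\le q$ with $N_{\min}\le\rho n/12$. Work on the event that $\cE$ is $q$-balanced and $s_n\ge1/2$. Let $e'$ be the largest radius, and compute $\omega$ given $\cX$. If $\hq(e')\le1-\rho$, Lemma~\ref{lem:anti} gives $\omega(3\eps)\le C_d\rho^{-\kappa}\eps^{1/2}$.

Otherwise write $W=\max(W_1,W_2)$, where $W_2=V_{e'}(\sigma\circ\zeta)$ and $W_1$ is the maximum over the other radii. Lemma~\ref{lem:anti} applies to $W_1$ with parameter $q$. The numbers $V_{e'}(\iota_j)$ are at most $C_d/n$ and sum to at most $1-\hq(e')\le\rho$. Splitting $u_j^2$ at $\rho^{-1/2}$ gives
\[
\E[W_2\mid\cX]=\sum_jV_{e'}(\iota_j)\sigma_j^2\le\rho^{1/2}+C_dt_n(\rho^{-1/4}).
\]
Put $\chi=\{\rho^{1/2}+t(\rho^{-1/4})\}^{1/2}$. We have $W=W_1$ unless $W_1\le\chi$ or $W_2>\chi$. Hence
\[
\omega(3\eps)\le C_dq^{-\kappa}(\eps^{1/2}+\chi^{1/2})+\{\rho^{1/2}+C_dt_n(\rho^{-1/4})\}/\chi .
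\]
The last term has mean at most $C_d\chi$, and $\chi\le\sqrt2$. Combining the two cases with Lemma~\ref{lem:size} and \eqref{eq:theta},
\begin{equation}
|\Pp(V_n>\hc)-\alpha|\le C_d\{(\Delta_n/\eps)^{1/3}+\rho^{-\kappa}\eps^{1/2}+q^{-\kappa}\chi^{1/2}\}+o(1),
\label{eq:final}
\end{equation}
where $o(1)$ is the probability of the excluded event.

For (b), let $n\to\infty$, then $\eps\downarrow0$, then $\rho\downarrow0$. For (c), $t(L)\le CL^{-\eta}$, so $\Delta_n\le Cn^{-c}$ and $\chi\le C\rho^c$ for some $c>0$. Take $\eps=n^{-c/2}$ and $\rho=n^{-c'}$ with $0<c'<\min\{c/(4\kappa),1/2\}$. The conditions on $\rho$ hold for large $n$, and every term in \eqref{eq:final} tends to zero because $q_n^{-\kappa}=n^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(a) Let $A$ be the limit of $A_n$. The distance $\|A(X-X')\|$ has a continuous distribution function, and $\|A_nx\|/\|Ax\|\to1$ in probability uniformly in $x\ne0$. Hence $\hq$ converges uniformly in probability to that distribution function, and $\hq(\widehat e_q)\to q$ in probability at each grid index. If a fraction $v$ of centres is valid at $e$, counting pairs gives $\hq(e)\le v^2+2N_{\min}/n$. Since $0.05>0.2^2$, all 71 radii are screened in with probability tending to one, and the grid is $0.04$-balanced with probability tending to one. Apply Theorems~\ref{thm:iid}(b) and~\ref{thm:limit}(c)(ii).

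(b) The proof of Theorem~\ref{thm:limit}(c)(i) shows that $\cE$ is nonempty with probability tending to one whenever $X$ is not constant. When nonempty, it is $(1/\log n)$-balanced by construction. Apply Theorems~\ref{thm:iid}(c) and~\ref{thm:limit}(c)(i).
\end{proof}

\end{document}
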